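# The Best Monotone Local Index for Age of Job Has Ratio Θ(n^{2/3}) with Geometric Service and Unit Server Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the job-assignment system of Banerjee and Ulukus, with $n$ unit-buffer users and geometric service times. Each of their five policies gives every job a score and serves the highest scores. We ask how close such a rule can come to the minimum weighted average *age of job*. We first show that all five policies have unbounded approximation ratio with two users. We then consider every deterministic score that depends only on a user's own parameters and age, and is non-decreasing in the age. For every server capacity up to $n/2$, each such score has worst-case ratio $\Omega(n^{2/3})$. For unit server capacity, we match this bound with an explicit doubling-deadline (DD) score. Its ratio is $O(\min\{n^{2/3},1/p_{\min}\})$, where $p_{\min}$ is the smallest request probability.

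## I. Introduction

Edge computing systems route latency-sensitive jobs through a central server to networks of specialized machines. Banerjee and Ulukus [1] model such a system with unit buffers and preemptive-resume service, and measure timeliness by the age of job. They study two max-weight policies (MWL and MWH), a net-gain maximization (NGM) policy, a Whittle index (WI) policy, and a Whittle index policy with max-weight fallback (WIMWF). The policies are compared numerically, and WI is best in the experiments with geometric service.

The five policies solve the same per-slot problem and differ only in their scores. In this work, we determine how much a better score can achieve under geometric service. We call a score an *age index* if it is a non-decreasing function of the age that is determined by the user's own parameters. All the scores in [1] except that of NGM are age indices. We prove three results.

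1. Each of the five policies has unbounded ratio with two users (Theorem 1).
2. With $n$ users and server capacity $\bar M\le n/2$, every age index has worst-case ratio $\Omega(n^{2/3})$, even if it is designed for the given $n$ and $\bar M$ (Theorem 2).
3. For $\bar M=1$, one explicit age index has ratio $O(n^{2/3})$ at every load. Its ratio is constant if the request probabilities are bounded below (Theorem 3).

The exponent has the following informal explanation. Slowing jobs down by a factor $G$ multiplies their cost by $G^2$. It also keeps buffers full, so that about a fraction $G/n$ of the requests are dropped. This relief acts like a speed advantage of $G/n$, which allows a comparison with the optimum at a loss of $n/G$. The two losses balance at $G=n^{1/3}$.

## II. Related Works

For age-dependent holding costs in open queues, the generalized $c\mu$ rule is asymptotically optimal in heavy traffic [2]. In [3], the authors derived a Whittle index for this setting, while [4] found the best non-decreasing index for a two-class problem. These works do not have finite buffers, so their load does not depend on the policy. Poor instances for the Whittle index [5] are known in other bandit problems; see, for example, [6], [7].

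The closest lower bound in spirit is [8], which showed that ranking stochastic jobs by their own distributions gives no constant-factor approximation for total completion time on parallel machines. In [9], a logarithmic lower bound was proved for all list policies. Both concern a fixed batch of jobs and static ranks. In contrast, our ranks change with age and the arrivals depend on the schedule. We are not aware of a published approximation ratio for the model of [1].

Our upper bound borrows ideas from online scheduling, where a speed advantage [10] yields guarantees for norms of flow time [11]. In [12], [13], the scheduler restricts attention to jobs of nearly maximal weighted delay and applies a second priority rule among them. The DD policy follows this principle. We also use the classical interval argument for earliest-deadline-first scheduling [14], and the device of spreading a job evenly over its window [15]. Our policy is given no speed advantage. The proof extracts one from the dropped requests.

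## III. System Model and Problem Formulation

We count a user once for each group to which it belongs. User $j$ has *type* $(w_j,p_j,q_j)$, where $w_j>0$ and $p_j,q_j\in(0,1]$. Users of the same network have the same $q_j$, and we write $m_j=1/q_j$.

Buffers start empty. In each slot, user $j$ independently makes a request with probability $p_j$. The request becomes a job if the buffer is empty, and is dropped otherwise. A job can be served in its arrival slot. A served job completes at the end of the slot with probability $q_j$.

A job that arrived in slot $s$ has age $\Delta_j(t)=t-s$ in slot $t$, and an empty buffer has age $0$. Thus, a request is dropped exactly when $\Delta_j(t)\ge1$. In each slot, network $i$ serves at most $\bar M_i\ge1$ jobs, and at most $\bar M$ jobs are served in total. For a causal policy $\pi$, we define
$$C_\pi(T)=\mathbb E\sum_{t=1}^T\sum_j w_j\Delta_j(t),\qquad J(\pi)=\limsup_{T\to\infty}\frac{C_\pi(T)}{T},\qquad J^*=\inf_\pi J(\pi).$$

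**Definition 1.** An *age index* is a real function $\sigma(w,p,q;\Delta)$ that is non-decreasing in $\Delta$. Its policy scans the jobs of positive score in decreasing order of score, with ties going to the lower user label, and serves each job that fits the capacities. The ratio $R_{n,\bar M}(\sigma)$ is the least $R$ such that $J(\sigma)\le RJ^*$ in every system with at most $n$ users and server capacity $\bar M$.

The scan maximizes the total score served, as in [1]. That paper also imposes the non-triviality condition
$$\textstyle\sum_i\bar M_i>\bar M>\max_i\bar M_i.\tag{1}$$
Our lower bounds hold both under (1) and for $\bar M=1$. Our upper bound is for $\bar M=1$ only, which lies outside (1).

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. *Frequencies* and *rates* are limits of expected time averages, taken along a sequence of horizons on which all those under discussion converge.

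## IV. Max-Weight, NGM and Whittle Index Policies

For geometric service, the MWL, MWH and WI scores of [1] are, respectively,
$$wq(\Delta+1),\qquad w\Delta,\qquad w\Big(\frac{q\Delta^2}{2}+\Big(1-\frac q2+\frac qp\Big)\Delta+\frac1p\Big).$$
WIMWF searches for the service charge at which serving and waiting are equally good, which here is the WI score. NGM uses the difference between the two action values at the optimal Lagrange multipliers. We take these policies with exact multipliers and untruncated state spaces. In Theorem 1, we show that none of them has a finite ratio.

**Theorem 1.** *For each of MWL, MWH, NGM, WI and WIMWF, the ratio $J(\pi)/J^*$ is unbounded over two-user systems with $\bar M=1$ and $q_1=q_2=1$. It is also unbounded over four-user systems satisfying (1).*

*Proof.* Let $W\ge3$ be an integer, and let $w_1=W$, $w_2=1$ and $p_2=W^{-2}$.

For MWL and NGM, take $p_1=1-1/W$. Priority to user 2 gives $J^*\le Wp_2/(1-p_2)\le2/W$. Since $p_1+p_2<1$, the relaxed constraints are slack and the multipliers are zero. The relative value function is then $w\Delta$, so the net gain $w(\Delta+1)$ equals the MWL score. A job of user 2 reaches age $W-1$ if user 1 makes a request in each of its first $W-1$ slots, which has probability at least $1/e$. Either $J(\pi)\ge1/2$, or user 2 obtains jobs at rate at least $p_2/2$. In both cases, $J(\pi)\gtrsim1$.

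For the other policies, take $p_1=1/2$. Priority to user 1 gives $J^*\lesssim p_2$. A job of user 1 of age $0$ loses to every job of user 2 under WI, and to every job of user 2 of positive age under MWH. Suppose that user 2 makes a request in slot $t$, and user 1 makes requests in slots $t$ and $t+1$. Then user 1 has positive age in one of the slots $t,t+1,t+2$. Hence, $J(\pi)\ge Wp_2/12$.

Both ratios are $\Omega(W)$. To satisfy (1), put the two users in a network of capacity 1. Add two networks of capacity 2, each with one user having $q=1$, and set $\bar M=3$. The added constraints never bind, so the estimates are unchanged. ∎

## V. Lower Bound for All Age Index Policies

In Theorem 2, we bound what any other age index can achieve.

**Theorem 2.** *For geometric service, every $\bar M\ge1$, every $n\ge2\bar M$ and every age index $\sigma$, we have $R_{n,\bar M}(\sigma)\gtrsim n^{2/3}$. For $\bar M\ge2$, this remains true over systems satisfying (1).*

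We may assume that $n$ is large, and that the ratio $R$ of $\sigma$ over the systems below is finite. Let $L\ge12$ be the largest even integer for which $G=2^{L/2}$ satisfies $2G^3\le n-\bar M+1$. We set
$$K=G^2=\Theta(n^{2/3}),\qquad n_\ell=\lceil G^3/\ell^2\rceil,\qquad \gamma_\ell=G/n_\ell\qquad(1\le\ell\le L).$$
Note that $1/K\le\gamma_\ell\le\ell^2/K\le1/16$.

In this section, each user has its own network of capacity 1. Each system contains $\bar M-1$ *fillers* of type $(W,1,1)$ and at least two other users, so (1) holds if $\bar M\ge2$.

A slot is *regular* if every job of weight $W$ that is present is served. Our comparison policies always serve these jobs, so $J^*$ is bounded uniformly in $W$. Irregular slots therefore have frequency at most $RJ^*/W$ under $\sigma$. We choose $W$ last, and $o(1)$ refers to $W\to\infty$. In a regular slot, the top-ranked non-filler job is served if its score is positive, and no other non-filler job is served.

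### A. Calibrating the Index

A *profile* is a triple $\theta=(m,A,\gamma)$ with $m\ge1$, an integer $A\ge m$, and $\gamma\in\{\gamma_1,\dots,\gamma_L\}$. Its *depth* is $\min\{m,A/m\}$. The user with profile $\theta$ and *price* $c>0$ has
$$w=cm/A^2,\qquad p=\gamma/A,\qquad q=1/m.$$
Let $\lambda=\max\{0,\sigma(1,1,1;0)\}$. We call this user *eager* if its score at age $A$ exceeds $\lambda$. Let $c(\theta)$ be the infimum of the eager prices, and define
$$c_*=\lim_{D\to\infty}\ \inf\{c(\theta):\theta\text{ has depth at least }D\}.$$

**Lemma 1.** $0<c_*<\infty$.

*Proof.* Run a test user, with profile $\theta$ and price $c$, against a reference user of type $(1,1,1)$ with a lower label. Let $r$ be the job rate of the test user, and let $\varphi$ be the frequency with which its age is at least $A$. Age $0$ has frequency $r/p$. Ages $1,\dots,A-1$ have total frequency at most $rA\le r/p$. Thus,
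$$\varphi\ge1/2\quad\text{or}\quad r\ge p/4.\tag{2}$$

Suppose the test user is not eager. In regular slots it is not served at ages up to $A$. Hence, $J(\sigma)\ge wA\varphi$ and $J(\sigma)\ge rwA^2/2-o(1)$, and (2) gives $J(\sigma)\ge pmc/8-o(1)$. Giving the test user priority in even slots, and the reference priority in odd slots, costs $O(wm^2+m)$ per test job. Therefore,
$$c\lesssim R\,(cm^2/A^2+1).$$
This fails when $c$ is a sufficiently large multiple of $R$ and the depth is sufficiently large. Thus, $c_*<\infty$.

Now suppose the test user is eager and $c\le1$. In a regular slot with test age at least $A$, the reference has positive age or is not served. The reference is also not served in any regular slot given to the test user. Hence,
$$J(\sigma)\ge\max\{\varphi/2,\,rm\}-o(1)\ge pm/4-o(1).$$
For comparison, hold each test job until age $\lceil A/\sqrt c\rceil$ and then serve it in even slots. This costs $O(m)$ per job, at a job rate of at most $\sqrt c/A$. Therefore, $1/K\le\gamma\lesssim R\sqrt c$, and $c_*>0$. ∎

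### B. The Hard System

Fix $D\ge1$ such that $c(\theta)\ge c_*/2$ for all profiles of depth at least $D$. There are eager users of price at most $2c_*$ and arbitrarily large depth. We choose one, with profile $(m,A,\gamma)$, so deep that $m\ge320\cdot4^LDn$ and $\mu\le1/(2D)$, where
$$\varepsilon=m/(8A),\qquad \mu=K\varepsilon.$$
For $1\le\ell\le L$, we set
$$\rho_\ell=2^{-\ell}\mu,\qquad A_\ell=8^\ell\lceil DG/\mu\rceil,\qquad m_\ell=\rho_\ell A_\ell/G\in[4^\ell D,\,2\cdot4^\ell D].$$
The *load* of a set of users is $\sum p_jm_j$. Besides the fillers, the system contains the following users.

- One *gate* user has type $(W,1-\mu,1)$.
- Class $\ell\le L$ has $n_\ell$ users with profile $(m_\ell,A_\ell,\gamma_\ell)$ and price $c_*/4$. Its load is $\rho_\ell$. The profile has depth at least $D$, so these users are not eager.
- Class $L+1$ has $\lfloor1/(16\gamma)\rfloor$ copies of the chosen eager user. Its load is at most $\rho_{L+1}:=\varepsilon/2$. We write $m_{L+1}=m$.

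These are at most $2G^3$ users. Let $\mathcal H$ be the union of classes $1,\dots,L$. Its load is $\mu-\varepsilon$, and $\sum_{j\in\mathcal H}m_j\le m/160$.

**Lemma 2.** *In this system, $J^*\lesssim c_*\varepsilon$.*

*Proof.* Use static priority in the order fillers, gate, class 1, ..., class $L+1$. The fillers and the gate have zero cost.

Fix $\ell$ and give every request, dropped or not, an independent service time. Let $X_t$ be the total service requested in slot $t$ by the gate and classes $1,\dots,\ell$. The products $\rho_lm_l$ at least double with $l$, and $\mu\le2\rho_1m_1$. Hence, for $\xi=a/m_\ell$ with a small absolute constant $a>0$,
$$\log\mathbb Ee^{\xi(X_t-1)}\le-\xi\rho_\ell+O(\xi^2)\Big(\mu+\sum_{l\le\ell}\rho_lm_l\Big)\le-\xi\rho_\ell/2.$$
The unfinished work $Q$ of these users just before slot $s$ is at most $\max_{v\ge0}\sum_{t=s-v}^{s-1}(X_t-1)$. The maximal inequality for non-negative supermartingales gives $\mathbb P(Q\ge y)\le e^{-\xi y}$, so $\mathbb Ee^{\xi Q/2}\le2$.

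A class-$\ell$ request in slot $s$ produces a job that reaches age $u$ only if $Q+\sum_{t=s}^{s+u-1}(X_t-1)>0$. Conditioning on this request adds at most one independent service time to the sum. By Markov's inequality with exponent $\xi/2$, the event has probability $O(e^{-\xi\rho_\ell u/4})$.

With $w_\ell$ the class weight, each request therefore costs $O(w_\ell m_\ell^2/\rho_\ell^2)$, and the class costs $O(w_\ell m_\ell/\rho_\ell)$ per slot. This is $O(c_*\rho_\ell/K)$ for $\ell\le L$ and $O(c_*\varepsilon)$ for $\ell=L+1$. Summing proves the lemma. ∎

**Lemma 3.** *For sufficiently large $W$, we have $J(\sigma)\gtrsim c_*\mu$.*

*Proof.* Let $\beta_j$ be the frequency of $\{\Delta_j\ge1\}$. Then $\delta=\sum_{j\in\mathcal H}p_jm_j\beta_j$ is the rate at which work of $\mathcal H$ is dropped.

*Case 1: $\delta\ge\varepsilon/100$.* Each positive age of user $j$ has frequency at most $p_j$, so its mean age is at least $\beta_j^2/(2p_j)$. Let $\ell(j)$ be the class of $j$. By the Cauchy–Schwarz inequality and $\sum_\ell\rho_\ell\gamma_\ell^2\lesssim\mu/K^2$,
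$$J(\sigma)\ge\frac{c_*}{8}\sum_{j\in\mathcal H}p_jm_j\frac{\beta_j^2}{\gamma_{\ell(j)}^2}\ge\frac{c_*\delta^2}{8\sum_\ell\rho_\ell\gamma_\ell^2}\gtrsim c_*\mu.$$

*Case 2: $\delta<\varepsilon/100$.* Divide time into blocks of $3A$ slots. Let $E$ be the event that class $L+1$ makes a request in the first third of a block. Then $\mathbb P(E)\ge1-e^{-1/32}\ge1/40$. On $E$, let $\tau$ be the slot of the first such request, and tag the job then in that user's buffer. Let $S$ be the service given to the tagged job in $[\tau,\tau+2A-1]$, with $S=0$ outside $E$.

Given $E$, this interval has on average $2A\mu$ slots without a gate request, and $\mathcal H$ requests on average $2A(\mu-\varepsilon)$ units of work in it. For each $j\in\mathcal H$, the expected service is $m_j$ times the expected number of completions. Also, all but at most one of its jobs accepted in the interval complete there. Averaging over blocks, we obtain
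$$\mathbb ES\le2A\varepsilon\,\mathbb P(E)+3A\delta+m/160+o(1).$$
The probability that a tagged job completes in the interval is $\mathbb ES/m$. The fraction of blocks with a tagged job that does not complete is thus at least
$$\frac34\cdot\frac1{40}-\frac3{800}-\frac1{160}-o(1)\ge\frac1{200}.$$
Hence, a class-$(L+1)$ job of age at least $A$ is present with frequency at least $1/600$. Its score exceeds $\lambda$.

The presence of such a job is independent of the gate's current request. If there is no gate request, and the current and previous slots are regular, the policy serves a job of score above $\lambda$ from one of the classes. This happens with frequency at least $\mu/600-o(1)$.

Class $L+1$ receives service at rate at most $\varepsilon/2\le\mu/8192$. The remaining slots go to jobs of classes $\ell\le L$, whose ages must exceed $A_\ell$ since they are not eager. Each such slot completes, with probability $1/m_\ell$, a job that has cost at least $w_\ell A_\ell^2/2=c_*m_\ell/8$. Thus, $J(\sigma)\gtrsim c_*\mu$. ∎

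Lemmas 2 and 3 give $R\gtrsim\mu/\varepsilon=K$, which proves Theorem 2.

## VI. Doubling-Deadline Policy

In this section, $\bar M=1$, and we no longer use the notation of Section V. Let $k_j=\lfloor\log_4(w_jq_j)\rfloor$. A job of user $j$ and age $\Delta$ has *stage* $k_j+i$, where $i=\lfloor\log_2(\Delta+1)\rfloor$.

The DD policy considers the jobs of highest stage and serves one whose stage will increase first. It is the policy of the age index
$$\sigma_{\rm DD}=2^{k_j+i}\Big(1+\frac1{2^{i+1}-\Delta}\Big),$$
which depends on neither $n$ nor $p_j$. In Theorem 3, we show that it meets the lower bound.

**Theorem 3.** *For geometric service, $\bar M=1$ and $n$ users,*
$$J(\mathrm{DD})\lesssim\min\{n^{2/3},\,1/p_{\min}\}\,J^*.$$
*Consequently, $\inf_\sigma R_{n,1}(\sigma)=\Theta(n^{2/3})$.*

### A. Lower Bounds on the Optimal Cost

Fix a horizon $T$ and a *level* $k\in\mathbb Z$. Let $L_j=\max\{1,2^{k-k_j}\}$. User $j$ is *urgent* at level $k$ if $k<k_j+9$. We set $d_j=1$ for urgent users, and $d_j=L_j/4\ge128$ otherwise. We usually suppress the dependence on $k$.

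Extend the request streams to all integer times. *Keep* a request of user $j$ if none of its requests was kept in the preceding $d_j-1$ slots. We use the stationary versions of these independent renewal processes, whose rates are
$$r_j=\frac1{d_j-1+1/p_j}\le\min\{p_j,1/d_j\}.$$
A request kept in slot $u$ defines a *virtual job*. It has window $[u,u+d_j-1]$ and an independent geometric size of mean $m_j$.

For a set $\Omega$ of slots, let $Y(\Omega)$ be the total size of the virtual jobs whose windows lie in $\Omega$. We define the expected overflow
$$Z_k=\mathbb E\max_{\Omega\subseteq[1,T]}\big(Y(\Omega)-|\Omega|\big).$$
By stationarity and independence, $Z_k$ is unchanged if each user's windows are shifted by a constant depending on that user.

**Lemma 4.** *For every causal policy $\pi$, we have $\sum_k4^kZ_k\lesssim C_\pi(T+1)$.*

*Proof.* Fix $k$ and consider virtual jobs with windows in $[1,T]$. In the slot of a kept request of user $j$, buffer $j$ holds a real job. If that job has age below $d_j$, *link* it to the virtual job by setting its remaining service equal to the virtual size. A real job is linked at most once. Unlinked jobs use independent completion trials, and each virtual size is unread until it is linked. By memorylessness, the real system has its correct law.

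For every $\Omega$, the quantity $Y(\Omega)-|\Omega|$ is at most the total size of the unlinked virtual jobs, plus the work left in linked jobs after their windows end. Each nonzero term has conditional mean $m_j$. It is witnessed by a real job of age at least $d_j$, in slot $u$ or slot $u+d_j$.

A real job whose largest age by slot $T+1$ is $a$ witnesses at most $2\lfloor a/d_j\rfloor$ terms. Since $d_j(k)\ge2^{k-k_j-9}$,
$$\sum_k4^km_j\lfloor a/d_j(k)\rfloor\lesssim m_j4^{k_j}a^2\le w_ja^2.$$
This job contributes $w_ja(a+1)/2$ to the cost, and the lemma follows. ∎

Let $\chi_j$ be the probability that some user $l\ne j$ with $k_l\ge k_j-9$ makes a request in a given slot. Let $h_j=1-q_j+\chi_j$. We call $j$ *exceptional* if $h_j<2^{-8}$, and *ordinary* otherwise.

**Lemma 5.** $\sum_jw_jp_jh_j\lesssim J^*$. *In particular, $\sum_{j\text{ ordinary}}w_jp_j\lesssim J^*$.*

*Proof.* After a request of user $j$, its age in the next slot is positive with probability at least $1-q_j$. Thus, $\sum_jw_jp_j(1-q_j)\le J^*$.

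Let $S$ be the set of users making requests in a slot, and suppose it is nonempty. At most one of them is served, so the next slot costs at least $\sum_S4^{k_j}-\max_S4^{k_j}$. Multiplied by $1+4^9$, this dominates the sum of $4^{k_j}$ over those $j\in S$ for which another $l\in S$ has $k_l\ge k_j-9$. Hence, $\sum_j4^{k_j}p_j\chi_j\lesssim J^*$. Finally, $w_j\chi_j\le w_j(1-q_j)+4^{k_j+1}\chi_j$. ∎

At level $k$, a slot is *free* if it is not the window of an urgent virtual job. Slots are free independently with probability $\mu_k=\prod_{j\text{ urgent}}(1-p_j)$, and independently of the non-urgent virtual jobs. This remains true after shifting windows.

For a non-urgent user, let $x_j=m_j/(\mu_kd_j)\in(0,\infty]$. Since $\mu_k$ is non-decreasing in $k$ and eventually equals 1, we have $x_j(k+1)\le x_j(k)/2$ and $x_j(k)\to0$. Let $\kappa_j$ be the least $k\ge k_j+9$ with $x_j(k)<2$, and let $B_j=4^{\kappa_j}m_jr_j(\kappa_j)$.

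**Lemma 6.** $\sum_{j\text{ ordinary}}B_j\lesssim J^*$.

*Proof.* If $\kappa_j=k_j+9$, then $B_j\lesssim w_jp_j$, and Lemma 5 applies.

Now fix $k$ and consider the users with $\kappa_j=k+1>k_j+9$. They satisfy $\mu_kd_j\le m_j/2$. Let $\Omega$ be the union of their level-$k$ windows that lie in $[1,T]$. Each non-free slot of $\Omega$ contributes at least 1 to $Y(\Omega)$, and each window has $\mu_kd_j$ free slots on average. Therefore, $Z_k\ge\sum_j(T-d_j)r_jm_j/2$, summed over these users. We apply Lemma 4, divide by $T$, let $T\to\infty$, and use $r_j(k)\ge r_j(\kappa_j)$. ∎

### B. Dropped Requests as a Speed Advantage

Under DD, a job is *overdue* at level $k$ if its stage exceeds $k$ in some slot up to $T$. We define
$$U_k=\sum_{j\text{ non-urgent}}m_j\,\mathbb E[\text{number of overdue jobs of user }j].$$

**Lemma 7.** $C_{\rm DD}(T)\lesssim\sum_k4^kU_k+TJ^*$.

*Proof.* A job whose last stage by slot $T$ is $k+1\ge k_j+10$ costs $O(4^km_j)$ and is counted in $U_k$. Any other job costs $O(w_j)$, and costs nothing if it completes in its arrival slot. Lemma 5 bounds the total for ordinary users.

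Suppose a job of an exceptional user $j$ arrives in slot $t$ and does not complete in that slot. There are three possibilities.

1. The job is served and does not complete. This event has probability at most $p_j(1-q_j)$.
2. Another user $l$ with $k_l\ge k_j-9$ made a request in one of the last $2^{10}$ slots, including $t$. This event has probability at most $2^{10}p_j\chi_j$.
3. Neither holds. Then the served job, of some user $l$, has stage $k+1\ge\max\{k_j,k_l+10\}$.

Lemma 5 covers the first two cases. The third occurs for at most one $j$ per slot, since of any two arriving users, one falls under case 2. We charge its cost $O(w_j)=O(4^k)$ to the slot. By memorylessness, the expected number of slots spent on overdue non-urgent jobs at level $k$ is at most $U_k$. ∎

Fix $k$. The *real window* of a job of user $j$ that arrives in slot $s$ is $[s+L_j-1,\,s+2L_j-2]$. For $k\ge k_j$, these are the slots in which it would have stage $k$. For $k<k_j$, the window is the arrival slot. The job is *released* if it is present in the first slot of this window, and its *size* is its remaining service at that moment.

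Consider an overdue job whose real window ends in slot $b$. Take the longest interval ending at $b$ in which every slot serves either a job of stage above $k$, or a stage-$k$ job whose real window ends by $b$. By the DD rule, this interval contains the overdue job's real window.

The interval also contains the real window of every stage-$k$ job served in it. Indeed, that window ends by $b$, and every slot between that job's release and its service qualifies.

Let $\Omega_k\subseteq[1,T]$ be the union of these intervals. Let $\mathcal J_k$ be the set of released jobs whose real windows lie in $\Omega_k$. Then $\mathcal J_k$ contains every overdue job and every job served in $\Omega_k$. Since no slot of $\Omega_k$ is idle,
$$|\Omega_k|\le\text{total size of }\mathcal J_k.\tag{3}$$
Let $N_j$ be the number of jobs of user $j$ in $\mathcal J_k$.

**Lemma 8.** $\sum_{j\text{ non-urgent}}m_j\min\{1,p_jd_j\}\,\mathbb EN_j\le2Z_k$.

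*Proof.* Shift the virtual windows of user $j$ by $L_j-1$ if it is urgent, and by $L_j-1+d_j$ otherwise. Match a released job that arrived in slot $s$ to the last kept request up to $s$, which lies in $(s-d_j,s]$.

Released jobs of a user arrive at least $L_j$ slots apart, so the matching is injective. The shifted virtual window lies inside the real window. As in Lemma 4, we couple matched sizes to be equal, reading the virtual size at the moment of release.

Now consider a non-urgent job in $\mathcal J_k$ that arrived in slot $s$. Its buffer is full throughout $[s+d_j,s+2d_j-1]$, so requests in these slots do not affect DD. Given the real trajectory, at least one such request occurs with probability
$$1-(1-p_j)^{d_j}\ge\tfrac12\min\{1,p_jd_j\}.$$
In that case, some request in $[s+1,s+2d_j-1]$ is kept. Its virtual job is unmatched, since the next matched request comes after $s+3d_j$. Its shifted window lies inside the real window, because $L_j=4d_j$. Its size is never read, and so has conditional mean $m_j$.

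Distinct jobs of $\mathcal J_k$ give distinct unmatched virtual jobs. By (3), their total size is at most $Y(\Omega_k)-|\Omega_k|$. Taking expectations proves the lemma. ∎

Lemma 8 gives $U_k\le2Z_k/p_{\min}$. With Lemmas 4 and 7, this proves $J(\mathrm{DD})\lesssim J^*/p_{\min}$.

### C. Users with Small Request Probabilities

To remove the dependence on $p_{\min}$, we first need a moment estimate.

**Lemma 9.** *Let $f_j\ge0$ be independent, with $\sum_j\mathbb Ef_j\le1/16$. Suppose $\mathbb Ef_j^s\lesssim\alpha_jy_j^{s-1}$ for $s\in\{2,8\}$, where $0\le y_j\le1$, $\alpha_j\ge0$ and $\sum_j\alpha_j\le2$. Then*
$$\mathbb E\Big(\sum_jf_j-\frac18\Big)^+\lesssim\sum_j\alpha_jy_j^4.$$

*Proof.* For $f=\sum_jf_j$, we have $(f-1/8)^+\le16^7(f-\mathbb Ef)^8$. Rosenthal's inequality [16] gives $\mathbb E(f-\mathbb Ef)^8\lesssim\sum_j\mathbb Ef_j^8+(\sum_j\mathbb Ef_j^2)^4$. By Hölder's inequality, $(\sum_j\alpha_jy_j)^4\le8\sum_j\alpha_jy_j^4$. ∎

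Let $g$ be the least integer with $8^g\ge64n$, so that $4^g\lesssim n^{2/3}$. At level $k$, a non-urgent ordinary user is *near* if $k\le\kappa_j+g$, and *far* otherwise. Far users have $x_j\le2^{\kappa_j-k+1}\le2^{-g}$. With all sums taken over non-urgent users, we define
$$e_k=\sum_{\text{near}}m_jr_j+\sum_{\text{far}}m_jr_jx_j^3+\sum_{\text{exceptional}}p_jh_jd_j^{-3}.$$

**Lemma 10.** $U_k\lesssim4^gZ_k+Te_k+b_k$, *where $b_k$ does not depend on $T$ and is zero for all but finitely many $k$.*

*Proof.* We use the coupling of Lemma 8 and write $\mu=\mu_k$. Let $V$ be the total size of the non-urgent jobs in $\mathcal J_k$. A job has mean remaining service $m_j$ when it becomes overdue, so $U_k\le\mathbb EV$. Let $\nu=\sum_{\text{non-urgent}}m_jr_j$. We may assume $\nu>0$.

Suppose $\nu>2\mu$, which happens at only finitely many levels. Taking $\Omega=[1,T]$ gives $Z_k\ge(T-\max_jd_j)\nu-T\mu$. Hence, $\mathbb EV\le T\nu\le2Z_k+2\nu\max_jd_j$, as required. From now on, $\nu\le2\mu$.

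*Step 1: splitting the sizes.* For a non-urgent virtual job of size $Y$, define
$$Y'=\begin{cases}0,&j\text{ is near},\\ Y\mathbb 1\{Y>256m_j\},&j\text{ is far and }p_jd_j\ge4^{-g},\\ Y,&\text{otherwise.}\end{cases}$$
Let $V_0$ be the sum of $Y-Y'$ over the virtual jobs matched to non-urgent jobs of $\mathcal J_k$. By Lemma 8, $\mathbb EV_0\lesssim Te_k+4^gZ_k$.

Let $X=\sum_{t=1}^T(\text{total size of urgent virtual jobs at }t-1)^+$. Taking $\Omega$ to be the set of non-free slots shows that $\mathbb EX\le Z_k$. By (3), $\Omega_k$ has at most $V+X$ free slots.

*Step 2: spreading the remaining work.* Call a non-urgent virtual job *bad* if its window has fewer than $\mu d_j/2$ free slots. Let $V_1$ be the sum of $Y'$ over the bad jobs with windows in $[1,T]$. Let $f(t)$ be the sum of $2Y'/(\mu d_j)$ over the non-urgent virtual jobs whose windows contain $t$.

A job that is not bad contributes at least $Y'$ to the sum of $f$ over the free slots of its window. Therefore,
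$$V\le V_0+V_1+\frac{V+X}{2}+\sum_{t\in[1,T]\text{ free}}\Big(f(t)-\frac12\Big)^+.$$
Since $f$ is stationary and independent of the free slots, it remains to show
$$\mathbb EV_1\lesssim Te_k\qquad\text{and}\qquad\mu\,\mathbb E\big(f(t)-1/2\big)^+\lesssim e_k.\tag{4}$$

*Step 3: bad jobs.* By the Chernoff bound, a job of a far user is bad with probability at most $e^{-\mu d_j/8}\lesssim x_j^3$. If $j$ is non-urgent and exceptional, every urgent $l$ has $k_l>k_j$, so $1-\mu\le\chi_j<2^{-8}$. A job of $j$ is then bad with probability at most $2^{d_j}\chi_j^{d_j/2}\lesssim\chi_jd_j^{-3}$. Also, $m_j\le2$. This proves the first bound in (4).

*Step 4: far users.* The windows of one user are disjoint, and they cover $t$ with probability $r_jd_j$. Thus, the contributions of the far users to $f(t)$ satisfy the moment conditions of Lemma 9 with $\alpha_j=m_jr_j/\mu$ and $y_j=x_j$.

If $p_jd_j<4^{-g}$, then $\alpha_j\le p_jd_jx_j\le8^{-g}$. These users contribute mean at most $2n8^{-g}\le1/32$. The other far users have $\mathbb EY'\le\mathbb EY^2/(256m_j)\le m_j/128$, and contribute mean at most $2\nu/(128\mu)\le1/32$. By Lemma 9, the expected excess of the far contribution over $1/8$ is $O(e_k/\mu)$.

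*Step 5: exceptional users.* Order the non-urgent exceptional users, if any, by non-increasing $k_j$, so that $d_j$ is non-decreasing. Then
$$\sum_{l<j}p_l\le-\log(1-\chi_j)\le2\chi_j\le1/128.$$
The last user has $r_j\le1/d_j\le1/128$. Thus, $\sum r_j\le1/64$ over these users, and $\mu\ge1/2$ by Step 3. Split each size as $Y=(Y-1)+1$. Each of the two parts contributes mean at most $1/16$ to $f(t)$.

For the parts $Y-1$, we apply Lemma 9 with $\alpha_j=r_j(1-q_j)$ and $y_j=1/d_j$. Their expected excess over $1/8$ is $O(e_k)$.

For the unit parts, condition on the first user $l$ with a window covering $t$. This event has probability at most $p_ld_l$, and user $l$ contributes at most $4/128<1/8$. We apply Lemma 9 to the later users with $\alpha_j=r_j$ and $y_j=1/d_j$. The expected excess of the unit parts over $1/4$ is thus at most a constant times
$$\sum_lp_ld_l\sum_{j>l}p_jd_j^{-4}\le2\sum_jp_j\chi_jd_j^{-3}\le2e_k.$$
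The three thresholds $1/8$, $1/8$ and $1/4$ add up to $1/2$, which proves the second bound in (4). ∎

*Proof of Theorem 3.* We sum $4^ke_k$ user by user. For $k\ge\kappa_j$, we have $r_j(k)\le r_j(\kappa_j)$. For $k_j+9\le k<\kappa_j$, we have $r_j(k)\le2^{\kappa_j-k}r_j(\kappa_j)$. An ordinary user therefore contributes $O(4^gB_j)$ while near. It contributes $O(B_j)$ while far, since $x_j^3\le8^{\kappa_j-k+1}$. An exceptional user contributes $O(w_jp_jh_j)$.

By Lemmas 5 and 6, $\sum_k4^ke_k\lesssim4^gJ^*$. Lemmas 4, 7 and 10 now give, for every causal $\pi$,
$$C_{\rm DD}(T)\lesssim4^g\big(C_\pi(T+1)+TJ^*\big)+\sum_k4^kb_k.$$
Dividing by $T$, letting $T\to\infty$ and taking the infimum over $\pi$ yields $J(\mathrm{DD})\lesssim n^{2/3}J^*$. The bound in terms of $p_{\min}$ was proved after Lemma 8, and Theorem 2 supplies the matching lower bound. ∎

## VII. Conclusion

We studied how far the score-based policies of [1] can be improved under geometric service. Those policies have unbounded ratio with two users. For unit server capacity, the DD policy reduces the ratio to $O(n^{2/3})$, and no age index does better by more than a constant factor. The lower bound holds for all $\bar M\le n/2$, but we have not proved a matching upper bound for $\bar M\ge2$.

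Our hard systems use widely different weights, together with the fact that a one-slot job served on arrival has zero age. Theorem 2 does not cover randomized or non-monotone scores, scores that use attained service, or scores computed from other users' parameters. A policy with a better worst-case order must therefore leave the class of age indices.
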